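\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Small-Noise Limits of Constant-One Transport Certificates for Switching Diffusions with Inward Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant-one certificate is a transport cost in which all pairs of laws contract exponentially with unit prefactor. We ask how large the certified rate can be when the cost is arbitrary. We consider state-dependent reflected switching diffusions on a compact convex domain, with positive rates, distinct inward-pointing drifts, one globally stable mode, and small diffusivity $\nu$. If the direction of the linearized flow mixes uniformly, which is automatic on an interval, the answer depends on the Lyapunov exponent $\chi$ of the noiseless flow along its mode path. For $\chi<0$, the best rate stays bounded away from zero as $\nu\to0$. For $\chi\ge0$, it tends to zero, and at $\nu=0$ no cost certifies a positive rate. On an interval, if the drifts differ at every point and each has a single zero, the best rate is $\nu^{\min\{p_\star,1\}/2+o(1)}$. Here $-p_\star$ is the negative zero of the moment Lyapunov function when $\chi>0$, and $p_\star=0$ otherwise. These one-dimensional processes nevertheless contract in total variation at a rate independent of $\nu$ once any prefactor above one is allowed. An explicit two-mode family realizes every value of $p_\star$.
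\end{abstract}

\section{Introduction}

In a switching diffusion, a finite-state mode selects the drift of a continuous state, and that state sets the rates at which the mode changes. Such a process can forget its initial condition in two ways, even without Brownian noise. Trajectories that follow the same mode path may approach each other, or the random switching times may spread out the law. The first mechanism underlies the Wasserstein estimates of \cite{blmz12,cloez}. The second gives absolute continuity and convergence in total variation under bracket conditions \cite{bakhtin,blmz15}.

Zhu and Zhang \cite{zhu} ask for more than convergence. They certify the estimate
\begin{equation}
 \cW_c(\mu P_t,\tilde\mu P_t)\le e^{-\eta t}\cW_c(\mu,\tilde\mu)
 \qquad\text{for all }\mu,\tilde\mu\text{ and }t\ge0,
 \label{eq:goal}
\end{equation}
for the cost $c=\min\{v_i,v_j\}|x-y|+\beta_{ij}$, through inequalities that do not involve the diffusivity $\nu$. Their test is only sufficient. When it fails, one may hope to repair it with a better cost, much as concave costs compensate for a lack of dissipativity in elliptic diffusions \cite{eberle}. We ask how far this can go: what is the supremum $\eta_\star(\nu)$ of the rates in \eqref{eq:goal} over \emph{all} costs?

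We treat small $\nu$, positive rates, and distinct inward-pointing drifts, one of which is globally stable. Under a mixing assumption on the linearized flow, Theorem~\ref{thm:threshold} shows that $\eta_\star(0)>0$ exactly when the Lyapunov exponent $\chi$ is negative, and that $\eta_\star(\nu)\to0$ otherwise. In this class, a unit prefactor therefore detects only the first of the two mechanisms. Theorem~\ref{thm:power} gives power bounds in every dimension. On an interval, for drifts that differ everywhere and have one zero each, Theorem~\ref{thm:interval} gives the exact exponent,
\[
 \eta_\star(\nu)=\nu^{\min\{p_\star,1\}/2+o(1)},
\]
although the mixing time remains bounded. The minimum reflects two ways of bringing two copies within the distance $\sqrt\nu$ at which the noise can merge them. A rare contracting stretch of a common mode path has probability about $\nu^{p_\star/2}$. A jump at the moment when two copies in different modes pass each other has probability about $\nu^{1/2}$.

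Several ingredients have precedents. Cloez and Hairer \cite{cloez} point out that \eqref{eq:goal} essentially amounts to a contracting Markovian coupling. Our construction for $\chi<0$ is a variant of the weak Harris arguments in \cite{cloez,strickler}. Test functions built from moment Lyapunov exponents, and the role of the negative zero in two-point motions, come from Baxendale and Stroock \cite{baxendale}; see \cite{bbps} for their use with small diffusivity. Monmarch\'e \cite{monmarche} uses positive moments to characterize long-time $L^p$ contraction of diffusions along the synchronous coupling. Markovian couplings are known to be inefficient for certain Markov chains and reflected Brownian motions \cite{burdzy}, for Kolmogorov diffusions \cite{banerjee}, and for linear kinetic Langevin dynamics \cite{bourabee}. To our knowledge, neither a necessary condition over all costs nor the small-noise order of the optimal rate was known for switching diffusions.

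The main new step is a barrier that works against every coupling at once. In equal modes, it expresses that nearby trajectories repel each other. In unequal modes, it expresses that the copies pass each other quickly, so that clocks of bounded rate rarely ring at the right moment. Comparing an arbitrary cost with this barrier bounds its rate. The cost need not be continuous or symmetric, and it need not satisfy the triangle inequality.

\section{Reflected Switching Diffusion and Its Linearization}

\subsection{Hybrid state process}

We use the model of \cite{zhu}. Let $\Omega\subset\R^n$ be a compact convex domain with $C^2$ boundary and outward unit normal $\boldsymbol n$. Put $\M=\{1,\dots,M\}$, with $M\ge2$, and $\X=\Omega\times\M$. The process $Z_t=(X_t,\sigma_t)$ solves
\[
 \dd X_t=f_{\sigma_t}(X_t)\dd t+\sqrt{2\nu}\dd W_t-\boldsymbol n(X_t)\dd K_t,
\]
where $K$ is the boundary regulator \cite{tanaka}, and the mode jumps from $i$ to $k\ne i$ at rate $\lambda_{ik}(X_t)$. We write $P_t$ for its semigroup, $\varphi^i_t$ for the flow of $f_i$, and $\bar\lambda=\max_{x,i}\sum_{k\ne i}\lambda_{ik}(x)$.

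\begin{assumption}[Regularity and inward drifts]\label{ass:reg}
Each $f_i$ is $C^2$ near $\Omega$, and $\langle f_i,\boldsymbol n\rangle<0$ on $\partial\Omega$. Each $\lambda_{ik}$, $k\ne i$, is Lipschitz and strictly positive on $\Omega$.
\end{assumption}

\begin{assumption}[One stable mode]\label{ass:stable}
The field $f_1$ has a zero $x_1$ that attracts every point of $\Omega$, and $Df_1(x_1)$ is Hurwitz.
\end{assumption}

\begin{assumption}[Distinct modes]\label{ass:distinct}
For $i\ne j$, the set $\{x\in\Omega:f_i(x)=f_j(x)\}$ is finite and contains no zero of $f_i$.
\end{assumption}

These three assumptions are in force throughout. We call the modes \emph{separated} if all the sets in Assumption~\ref{ass:distinct} are empty. By compactness, $\varphi^1_t\to x_1$ and $D\varphi^1_t\to0$ exponentially fast, uniformly on $\Omega$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $\nu$ or on the length scale $\rho$ used below.

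Choose a $C^2$ function $h$ with $h<0$ in the interior of $\Omega$, and with $h=0$ and $\nabla h=\boldsymbol n$ on $\partial\Omega$. Fix $b>0$ so small that $\langle f_i,\nabla h\rangle\le-b$ on the collar $\{x\in\Omega:h\ge-3b\}$ for all $i$. Put $\Omega_m=\{x\in\Omega:h\le-mb\}$. Then $\Omega_3$ contains $x_1$ and is forward invariant under every flow. For small $\rho>0$, $\nu\le\rho^2$, and $m\in\{0,1\}$, the function $g_m=e^{(h+mb)/\rho}$ satisfies
\begin{equation}
 \langle f_i,\nabla g_m\rangle+2n\nu\|D^2g_m\|\le-8g_m+e^{-b/\rho}.
 \label{eq:collar}
\end{equation}
Indeed, the left side is at most $(C-b/\rho)g_m$ on the collar. Elsewhere it is at most $Cg_m/\rho$, and $g_m\le e^{-2b/\rho}$.

\begin{lemma}[Access and minorization]\label{lem:access}
For every $\eps>0$, there are $T,\kappa>0$ such that, for all small $\nu\ge0$ and all $z\in\X$,
\begin{equation}
 \Pr\nolimits_z(|X_T-x_1|\le\eps,\ \sigma_T=1)\ge\kappa.
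 \label{eq:access}
\end{equation}
If $n=1$, there are also $T,\kappa>0$ and a nondegenerate interval $I\subset\Omega_3$ such that, for all small $\nu\ge0$ and all $z$,
\begin{equation}
 P_T(z,\cdot)\ge\kappa\,\mathrm{Leb}|_I\otimes\delta_2.
 \label{eq:doeblin}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar X$ be the noiseless trajectory with the same initial point and mode path as $X$. It stays in $\Omega$, so convexity gives $\langle X-\bar X,\boldsymbol n(X)\rangle\ge0$ when $X\in\partial\Omega$. It\^o's formula and Gronwall's lemma yield
\begin{equation}
 \E|X_T-\bar X_T|^2\le C_T\nu.
 \label{eq:close}
\end{equation}
The same bound holds for a prescribed deterministic mode path. For fixed $T$, the probability that $\sigma=1$ throughout $[1,T]$ is bounded below. If $T$ is large, this event forces $|\bar X_T-x_1|\le\eps/2$. This proves \eqref{eq:access}.

Let $n=1$ and start in mode $1$ within distance $\eps$ of $x_1$. Let $F(s)$ be the position at time $1$ when the mode is $1$ before time $s$ and $2$ afterwards. Reflection is nonexpansive, so Gronwall's lemma makes $F$ Lipschitz with a constant independent of $W$ and $\nu$. Since $f_2(x_1)\ne0$, the points $x_1$ and $\varphi^2_1(x_1)$ differ. Let $I$ be the middle third of the segment between them. For small $\eps$ and $\nu$, applying \eqref{eq:close} at $s=0$ and $s=1$ shows that $F([0,1])\supset I$ with probability at least $1/2$. On this event, $\mathrm{Leb}(F^{-1}A)\ge\kappa\,\mathrm{Leb}(A)$ for Borel $A\subset I$. Conditionally on $W$, these one-jump mode paths have density at least $e^{-\bar\lambda}\min\lambda_{12}$ in $s$. Together with \eqref{eq:access}, this proves \eqref{eq:doeblin}.
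\end{proof}

\subsection{Moment Lyapunov functions}

The objects in this subsection are defined from the process with $\nu=0$. Let $\dot J_t=Df_{\sigma_t}(X_t)J_t$ and $J_0=\mathrm{Id}$. Thus $J_t$ is the derivative of the flow with the mode path held fixed. For a unit vector $e$, put $e_t=J_te/|J_te|$ and $a(x,e,i)=\langle e,Df_i(x)e\rangle$, so that $\log|J_te|=\int_0^ta(X_s,e_s,\sigma_s)\dd s$. We identify $e$ with $-e$ and set $\mathbb S=\Omega\times\R\mathrm P^{n-1}\times\M$. For $q\in\R$,
\[
 S^q_t\psi(x,e,i)=\E_{x,i}\big[|J_te|^q\,\psi(X_t,e_t,\sigma_t)\big]
\]
is a positive, strongly continuous semigroup on $C(\mathbb S)$. Its generator is
\[
 (\cL_q\psi)_i=\hat f_i\psi_i+\sum_{k\ne i}\lambda_{ik}(x)(\psi_k-\psi_i)+qa\psi_i,
\]
where $\hat f_i$ denotes differentiation along the $C^1$ field $(f_i(x),Df_i(x)e-ae)$. The flows of these fields preserve $C^1$, and the other terms are bounded operators. Hence $C^1$ functions, and therefore smooth functions, form a core. By sub- and supermultiplicativity, the limits
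\[
 \Lambda^+(q)=\lim_{t\to\infty}\frac1t\log\max_{\mathbb S}S^q_t1,\qquad
 \Lambda^-(q)=\lim_{t\to\infty}\frac1t\log\min_{\mathbb S}S^q_t1
\]
exist. With $\sup\emptyset=0$, define
\[
 p_-=\sup\{p>0:\Lambda^+(-p)<0\},\qquad p_+=\inf\{p>0:\Lambda^-(-p)>0\}.
\]
Jensen's inequality makes $\Lambda^\pm(-p)/p$ nondecreasing in $p>0$. Thus $\Lambda^+(-p)<0$ for $0<p<p_-$, $\Lambda^-(-p)>0$ for $p>p_+$, and $p_-\le p_+$. Paths that remain in mode $1$ give $\Lambda^-(-p)\ge\kappa p-\bar\lambda$, so $p_+<\infty$.

\begin{lemma}[Test functions]\label{lem:test}
We have $\Lambda^+(q)<0$ if and only if $\cL_q\psi<0$ for some smooth $\psi>0$. Likewise, $\Lambda^-(q)>0$ if and only if $\cL_q\psi>0$ for some smooth $\psi>0$.
\end{lemma}

\begin{proof}
If $\cL_q\psi<0$, compactness gives $\cL_q\psi\le-\kappa\psi$, and hence $S^q_t\psi\le e^{-\kappa t}\psi$. Conversely, choose $T$ with $S^q_T1<1$. The positive function $\psi=\int_0^TS^q_t1\dd t$ satisfies $\cL_q\psi=S^q_T1-1<0$, and it can be approximated in graph norm by smooth functions. Reversing the signs proves the second statement.
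\end{proof}

\begin{assumption}[Mixing of directions]\label{ass:mix}
There is a probability measure $\pi$ on $\mathbb S$ such that $\|S^0_t\psi-\pi(\psi)\|_\infty\le Ce^{-\kappa t}\|\psi\|_\infty$ for all $\psi\in C(\mathbb S)$ and $t\ge0$.
\end{assumption}

This assumption is used only where it is stated. For $n=1$, we have $\mathbb S=\X$, and it follows from \eqref{eq:doeblin}. Bracket criteria for mixing of this type are given in \cite{blmz15}. Under Assumption~\ref{ass:mix}, the \emph{Lyapunov exponent} is
\[
 \chi=\pi(a)=\lim_{t\to\infty}t^{-1}\E\log|J_te|.
\]

\begin{lemma}[Small moments]\label{lem:expand}
Under Assumption~\ref{ass:mix}, there are constants $C,\varsigma$ and, for every small $q\ne0$, a smooth function $\psi^q$ such that
\[
 |\psi^q-1|\le C|q|,\qquad|\cL_q\psi^q-q\chi-q^2\varsigma|\le C|q|^3.
\]
If $\chi=0$, then $\varsigma>0$. Consequently, $p_->0$ when $\chi>0$, and $p_+=0$ when $\chi\le0$.
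\end{lemma}

\begin{proof}
The function $\theta=\int_0^\infty(S^0_ta-\chi)\dd t$ solves $\cL_0\theta=\chi-a$. Put $\varsigma=\pi(a\theta)$ and solve $\cL_0\tilde\theta=\varsigma-a\theta$ in the same way. Then
\[
 \cL_q(1+q\theta+q^2\tilde\theta)=q\chi+q^2\varsigma+q^3a\tilde\theta.
\]
A smooth approximation within $|q|^3$ in graph norm gives $\psi^q$.

Suppose that $\chi=0$. The domain of $\cL_0$ is an algebra, and $\pi(\cL_0\theta^2)=0$ gives
\[
 2\varsigma=\int\sum_{k\ne i}\lambda_{ik}(\theta_k-\theta_i)^2\dd\pi.
\]
If $\varsigma=0$, the jump part of $\cL_0\theta$ vanishes on the support of $\pi$. Since $\pi$ is invariant and charges mode $1$, its support contains a forward orbit of $\hat f_1$ in that mode. Along this orbit $\hat f_1\theta_1=-a$, so $\log|D\varphi^1_t(x)e|$ is bounded in $t$. This contradicts Assumption~\ref{ass:stable}. The last assertion follows from Lemma~\ref{lem:test} with small $q<0$.
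\end{proof}

For two positions $x\ne y$, write $r=|y-x|$ and $e=(y-x)/r$. On families of functions $v_i(x,y)$, define
\[
 (\cG v)_i=\langle f_i(x),\nabla_xv_i\rangle+\langle f_i(y),\nabla_yv_i\rangle+\sum_{k\ne i}\lambda_{ik}(x)(v_k-v_i).
\]
If $\psi\in C^2(\mathbb S)$ and $U_i(x,y)=r^q\psi_i(x,e)$, then $f_i(y)-f_i(x)=rDf_i(x)e+O(r^2)$ gives
\begin{equation}
 \cG U=r^q\big(\cL_q\psi+O(r)\big),\qquad\|D^2U_i\|=O(r^{q-2}).
 \label{eq:linear}
\end{equation}

\section{Optimal Constant-One Rate}

A \emph{cost} is a Borel function $c:\X^2\to[0,\infty)$ that vanishes on the diagonal and is bounded away from zero on every compact set disjoint from the diagonal. This includes every finite lower semicontinuous function that is zero on the diagonal and positive elsewhere. In particular, it includes the costs of \cite{cloez,zhu} and the total variation cost $\ind_{\{z\ne\tilde z\}}$. Let $\cW_c(\mu,\tilde\mu)$ be the infimum of $\E c$ over all couplings of $\mu$ and $\tilde\mu$, and define
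\[
 \eta_\star(\nu)=\sup\{\eta\ge0:\eqref{eq:goal}\text{ holds for some cost }c\}.
\]
The cost may depend on $\nu$.

\begin{lemma}[Barrier comparison]\label{lem:barrier}
Let $\Psi:\X^2\to[0,1]$ be continuous, not identically zero, and zero near the diagonal. Suppose that, as $t\downarrow0$,
\[
 \E\Psi(Z_t,\tilde Z_t)\ge(1-\delta t)\Psi(z,\tilde z)-o(t),
\]
uniformly over $(z,\tilde z)\in\operatorname{supp}\Psi$ and over all couplings of $P_t(z,\cdot)$ and $P_t(\tilde z,\cdot)$. Then $\eta_\star(\nu)\le\delta$.
\end{lemma}

\begin{proof}
Let $c$ satisfy \eqref{eq:goal}. It is bounded away from zero on $\operatorname{supp}\Psi$, so $A=\sup_{\operatorname{supp}\Psi}\Psi/c$ lies in $(0,\infty)$, and $\Psi\le Ac$ everywhere. Taking the infimum over couplings gives
\[
 (1-\delta t)\Psi(z,\tilde z)-o(t)\le Ae^{-\eta t}c(z,\tilde z).
\]
Divide by $c$ and take the supremum over $\operatorname{supp}\Psi$. This yields $(1-\delta t)A-o(t)\le Ae^{-\eta t}$, and hence $\eta\le\delta$.
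\end{proof}

The choice $\Psi=\ind_{\{i\ne j\}}$ shows that $\eta_\star(\nu)\le2\bar\lambda$.

For lower bounds, we allow a coupling to have a finite memory. A \emph{phased coupling} is a time-homogeneous Borel Markov process $\Xi_t=(Z_t,\tilde Z_t,\alpha_t)$ whose phase $\alpha_t$ takes finitely many values. Each pair in $\X^2$ must be allowed in at least one phase. From every initial state, $Z$ and $\tilde Z$ must be copies of the switching diffusion that agree from their meeting time $\tau$ onward.

\begin{lemma}[Coupling reduction]\label{lem:reduction}
Let $\Xi$ be a phased coupling, and let $H\ge0$ be Borel with $\E_\xi H(\Xi_t)\le e^{-\eta t}H(\xi)$ for all $\xi$ and $t$. If $c(z,\tilde z)=\min_\alpha H(z,\tilde z,\alpha)$ is a cost, then it satisfies \eqref{eq:goal}. In particular,
\begin{equation}
 \eta_\star(\nu)\ge\big(2\sup\nolimits_\xi\E_\xi\tau\big)^{-1}.
 \label{eq:meeting}
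\end{equation}
\end{lemma}

\begin{proof}
Start each pair in the first phase that attains the minimum. This defines a measurable coupling kernel with $\E c(Z_t,\tilde Z_t)\le e^{-\eta t}c(z,\tilde z)$. Integrating against initial transport plans proves \eqref{eq:goal}. If $T=\sup_\xi\E_\xi\tau<\infty$, the Markov property gives $\E_\xi\tau^m\le m!\,T^m$. For $\eta=1/(2T)$, the function $H=\ind_{\{z\ne\tilde z\}}\E_\xi e^{\eta\tau}$ thus takes values in $[1,2]$ off the diagonal, and $\E_\xi H(\Xi_t)=\E_\xi[e^{\eta(\tau-t)};\tau>t]\le e^{-\eta t}H(\xi)$.
\end{proof}

We use three phases. In the \emph{independent} phase, the copies evolve independently. In the \emph{mirror} phase, their mode clocks are independent and their Brownian motions are coupled by reflection \cite{lindvall}. In the \emph{synchronous} phase, they have equal modes, share one Brownian motion, and jump together from $i$ to $k$ at rate $\min\{\lambda_{ik}(x),\lambda_{ik}(y)\}$, as in \cite{blmz12,zhu}. Unmatched jumps then have total rate $O(r)$, and the common noise leaves $y-x$ unchanged. The interior generator $\cG^{\rm s}$ of this phase, killed at the first unmatched jump, therefore acts on the functions in \eqref{eq:linear} by
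\begin{equation}
 \cG^{\rm s}U=r^q\big(\cL_q\psi+O(r+\nu)\big).
 \label{eq:sync}
\end{equation}
Phases are concatenated at stopping times, and copies that meet are kept equal. In our constructions, each cycle of phases requires a ring of a bounded-rate clock or the crossing of a fixed gap by a continuous path. Phase changes therefore do not accumulate.

\section{Threshold and Small-Noise Bounds}

\subsection{Unequal-mode geometry}

For $p,\rho>0$, put $\omega_\rho(\xi)=(1+|\xi|^2/\rho^2)^{-p/2}$ and
\[
 m_p(\rho)=\max_{i\ne j}\max_{x,y\in\Omega}\int_0^1\omega_\rho\big(\varphi^i_t(x)-\varphi^j_t(y)\big)\dd t.
\]
This measures how long two copies in different modes can stay close.

\begin{lemma}[Short encounters]\label{lem:encounter}
We have $m_p(\rho)\to0$ as $\rho\downarrow0$. If the modes are separated and $p\ne1$, then $m_p(\rho)\le C\rho^{\min\{p,1\}}$ for $\rho\le1$.
\end{lemma}

\begin{proof}
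Let $\Delta_t=\varphi^i_t(x)-\varphi^j_t(y)$. At a nonisolated zero of $\Delta$, we have $\dot\Delta_t=0$, so $\varphi^i_t(x)\in\{f_i=f_j\}$. The orbit crosses this finite set with nonzero velocity, and hence at only finitely many times in $[0,1]$. Thus $\Delta$ has countably many zeros, and the integral decreases to zero as $\rho\downarrow0$. Dini's theorem makes the convergence uniform in $(x,y)$.

For separated modes, there are $r_*,\kappa>0$ such that $|\dot\Delta_t|\ge2\kappa$ whenever $|\Delta_t|\le r_*$. Since $\ddot\Delta$ is bounded, $[0,1]$ splits into a fixed number of intervals on which $\dot\Delta$ varies by at most $\kappa$. An interval on which $|\Delta|>r_*$ contributes $O(\rho^p)$. On any other interval, the component of $\Delta$ along a fixed unit vector increases at speed at least $\kappa$. That interval contributes at most
\[
 \frac2\kappa\int_0^{\operatorname{diam}\Omega}(1+s^2/\rho^2)^{-p/2}\dd s\le C\rho^{\min\{p,1\}}.\qedhere
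\]
\end{proof}

The next result turns an inequality for a common mode path into a bound for every cost.

\begin{proposition}[Extension of an equal-mode barrier]\label{prop:extension}
Fix $p,B,\gamma>0$. There are $C,\rho_0>0$ with the following property. Let $\rho\le\rho_0$, $0\le\nu\le\rho^2$, and $\delta\in[0,1]$. Suppose that $v_i\in C^2(\Omega^2)$ satisfy $0\le v_i(x,y)\le B\omega_\rho(x-y)$, $v_i(x,x)>1$, and
\begin{equation}
 (\cG v)_i+2n\nu\|D^2v_i\|\le
 \begin{cases}-\gamma&\text{where }1/4\le v_i\le1,\\ \delta&\text{where }v_i<1/4.\end{cases}
 \label{eq:equal}
\end{equation}
Then $\eta_\star(\nu)\le2\delta+C(m_p(\rho)+\rho)$.
\end{proposition}

\begin{proof}
Write $\eps=m_p(\rho)+\rho$ and $\mathcal T_{ij}=\langle f_i(x),\nabla_x\rangle+\langle f_j(y),\nabla_y\rangle$.

\emph{Step 1: unequal modes and the boundary.}
Choose $N_0\ge0$ such that the first two spatial derivatives of all flows are $O(e^{N_0t})$, and put $N=2N_0+1$. For $i\ne j$, define
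\[
 w_{ij}(x,y)=2\bar\lambda B\int_0^\infty e^{-Nt}\omega_\rho\big(\varphi^i_t(x)-\varphi^j_t(y)\big)\dd t.
\]
We have $|\nabla\omega_\rho|+\|D^2\omega_\rho\|\le C\rho^{-2}\omega_\rho$. Differentiating under the integral and splitting it into unit intervals shows that $w_{ij}\in C^2(\Omega^2)$ and
\begin{equation}
 w_{ij}+\nu\|D^2w_{ij}\|\le C\eps,\qquad
 \mathcal T_{ij}w_{ij}=Nw_{ij}-2\bar\lambda B\omega_\rho(x-y).
 \label{eq:w}
\end{equation}
Set $w_{ii}=v_i$, $G=2g_0(x)+2g_0(y)$, and $V_{ij}=w_{ij}+G$. We regard $V$ as a function on $\X^2$. The compact set $\{V\le1\}$ misses the diagonal, and both of its spatial coordinates stay away from $\partial\Omega$.

\emph{Step 2: expansion under an arbitrary coupling.}
Fix $\rho$ and $\nu$, and start from $((x,i),(y,j))\in\{V\le1\}$. Each copy reaches $\partial\Omega$ before time $t$ with probability $O(t^2)$. Hence, uniformly in the starting point,
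\begin{gather*}
 \E(X_t-x)=tf_i(x)+o(t),\qquad\E|X_t-x|^2=2n\nu t+o(t),\\
 \E|X_t-x|^4=O(t^2),\qquad\Pr(\sigma_t=k)=t\lambda_{ik}(x)+o(t)\quad(k\ne i),
\end{gather*}
and likewise for the second copy. Under any coupling, the mode pair differs from $(i,j)$ with probability at most $2\bar\lambda t$, and a displacement exceeding a fixed size has probability $O(t^2)$. By uniform continuity, replacing $(X_t,\tilde X_t)$ by $(x,y)$ in $V_{\sigma_t\tilde\sigma_t}-V_{ij}$ changes its expectation by $o(t)$. Taylor's formula for $V_{ij}$ then gives
\begin{equation}
 \E V(Z_t,\tilde Z_t)-V_{ij}
 \le t\big(\mathcal T_{ij}V_{ij}+2n\nu\|D^2V_{ij}\|\big)
 +\E\big[w_{\sigma_t\tilde\sigma_t}-w_{ij}\big]+o(t).
 \label{eq:taylor}
\end{equation}
Functions without arguments are evaluated at $(x,y)$. Only the marginal laws were used, so the error is uniform over couplings.

\emph{Step 3: jump terms.}
Let $i=j$. Since $v\ge0$, \eqref{eq:w} gives $w_{kl}\le v_k+C\eps\ind_{\{k\ne l\}}$ for all $k,l$. The expectation on the right of \eqref{eq:taylor} is therefore at most
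\[
 t\sum_{k\ne i}\lambda_{ik}(x)(v_k-v_i)+C\eps t+o(t).
\]
This supplies the jump part of $\cG v$. If $i\ne j$, we use $0\le w_{kl}\le B\omega_\rho+C\eps$ instead. The expectation is then at most $2\bar\lambda t(B\omega_\rho+C\eps)$, and its first term is cancelled by $\mathcal T_{ij}w_{ij}$ in \eqref{eq:w}.

Together with \eqref{eq:collar} and \eqref{eq:equal}, these estimates bound the right side of \eqref{eq:taylor} by $t\mathcal R+o(t)$, where
\[
 \mathcal R=\begin{cases}-\gamma+C\eps&\text{if }i=j\text{ and }v_i\ge1/4,\\ \delta+C\eps-8G&\text{otherwise.}\end{cases}
\]

\emph{Step 4: comparison with the cost.}
Choose $\rho_0$ so that $C\eps\le\min\{\gamma,1/4\}$, both here and in \eqref{eq:w}. If $1/2\le V\le1$, then either the first case applies or $G\ge1/4$, and in both cases $\mathcal R\le0$. If $V<1/2$, then $\mathcal R\le\delta+C\eps$. Thus
\[
 \mathcal R\le2(\delta+C\eps)(1-V)\qquad\text{on }\{V\le1\}.
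\]
The function $\Psi=(1-V)^+$ vanishes near the diagonal, and it is positive at $((x_1,1),(x_1,2))$ for small $\rho$. Since $\Psi\ge1-V$, Lemma~\ref{lem:barrier} applies with rate $2(\delta+C\eps)$.
\end{proof}

\subsection{Main results}

\begin{thm}[Threshold for constant-one contraction]\label{thm:threshold}
Suppose Assumptions \ref{ass:reg}--\ref{ass:mix} hold.
\begin{enumerate}
\item[(a)] If $\chi\ge0$, then $\eta_\star(0)=0$ and $\eta_\star(\nu)\to0$ as $\nu\downarrow0$.
\item[(b)] If $\chi<0$, there are $q\in(0,1]$ and $\eta,\nu_0>0$ such that, for every $\nu\in[0,\nu_0]$, \eqref{eq:goal} holds at rate $\eta$ for a cost comparable to $|x-y|^q+\ind_{\{i\ne j\}}$, uniformly in $\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: a barrier for $\chi\ge0$.}
For small $q>0$, Lemma~\ref{lem:expand} gives $|\psi^q-1|\le Cq$ and $0<\cL_q\psi^q\le Cq$. Fix a smooth nonincreasing function $\Theta$ on $[0,\infty)$ that equals $3/2$ near zero, equals $2-u$ on $[3/4,15/8]$, and vanishes on $[3,\infty)$. Put
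\[
 U_i=(r/\rho)^q\psi^q_i(x,e),\qquad v_i=\Theta(U_i).
\]
In this step, constants that depend on $q$ carry a subscript $q$. Each $v_i$ equals $3/2$ for $r\le\kappa_q\rho$ and vanishes for $(r/\rho)^q\ge4$. Hence $v_i\le B_q\omega_\rho$ with $p=1$, and $\|D^2v_i\|\le C_q\rho^{-2}$.

Where $(r/\rho)^q\le4$, we have $|U_k-U_i|\le Cq$, and \eqref{eq:linear} gives $|\cG U|\le Cq+C_q\rho$. The drift part of $\cG U$ thus obeys a bound of the same form. Since $\Theta$ is Lipschitz, $\cG v\le C_1q+C_q\rho$ everywhere, with $C_1$ independent of $q$.

Where $1/4\le v_i\le1$, we have $1\le U_i\le7/4$. For small $q$, every $U_k$ then lies in the interval on which $\Theta$ is affine. There $(\cG v)_i=-(\cG U)_i\le-2\gamma_q+C_q\rho$ for some $\gamma_q>0$.

Consequently, \eqref{eq:equal} holds with $\gamma=\gamma_q$ and $\delta=(C_1+1)q$ whenever $\rho$ and $\nu/\rho^2$ are below thresholds depending only on $q$. Proposition~\ref{prop:extension} and Lemma~\ref{lem:encounter} bound both $\eta_\star(0)$ and $\limsup_{\nu\downarrow0}\eta_\star(\nu)$ by $2(C_1+1)q$. Letting $q\downarrow0$ proves (a).

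\emph{Step 2: a weight compatible with reflection for $\chi<0$.}
By Lemma~\ref{lem:expand}, there are $q\in(0,1]$ and a smooth $\psi>0$ with $\cL_q\psi<0$. Let $\zeta:\Omega\to[0,1]$ be $C^2$, equal to one on $\Omega_2$ and zero outside $\Omega_1$. Put $\hat\psi=\zeta\psi+e^{N(h+2b)}$. We have
\[
 \cL_q(\zeta\psi)\le-\kappa\zeta+C\ind_{\{h\ge-2b\}}.
\]
Moreover, $\cL_qe^{N(h+2b)}$ is at most $(C-Nb)e^{N(h+2b)}$ on the collar and at most $CNe^{-Nb}$ elsewhere. For large $N$, it follows that $\cL_q\hat\psi<0$ everywhere. Thus $\cL_q\hat\psi\le-3\gamma\hat\psi$ for some $\gamma>0$.

Let $U=r^q\hat\psi$. By \eqref{eq:sync}, $\cG^{\rm s}U\le-2\gamma U$ for $0<r\le r_0$ if $r_0$ and $\nu$ are small. Decrease $r_0$ so that $x\notin\Omega_1$ whenever $r\le r_0$ and one of $x,y$ lies on $\partial\Omega$. Near such pairs, $U=r^qe^{N(h(x)+2b)}$. Reflection does not increase $h(X)$, and by convexity it does not increase $r$. Its contribution to $\dd U$ is therefore nonpositive.

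\emph{Step 3: the contracting cost.}
Choose $A$ and $r_1<r_0$ with $Ar_0^q\min\hat\psi=2$ and $Ar_1^q\max\hat\psi\le1$. Run the independent phase until the entrance time $\tau_E$ of $E=\{i=j,\ r\le r_1\}$. Then run the synchronous phase until the modes differ or $r=r_0$, and repeat. By \eqref{eq:access}, $\E\tau_E$ is bounded uniformly in the initial pair and in small $\nu$. As in Lemma~\ref{lem:reduction}, there is $\eta\in(0,\gamma]$ with $\E e^{\eta\tau_E}\le2$. Define
\[
 H=\E_{z,\tilde z}e^{\eta\tau_E}\ \text{ in the independent phase},\qquad
 H=AU\ \text{ in the synchronous phase}.
\]
In the independent phase, $e^{\eta t}H$ is a martingale. In the synchronous phase, unmatched jumps lead to states with $H\le2$. They add at most $Cr\le Cr_0(r/r_0)^q\le Cr_0AU$ to the generator, and this is at most $\gamma AU$ if $r_0$ was chosen small. By the choice of $A$ and $r_1$, $H$ does not increase when the phase changes on entering $E$ or at $r=r_0$. It remains zero after the copies meet. Localization and Fatou's lemma give $\E H(\Xi_t)\le e^{-\eta t}H(\Xi_0)$. The minimum of $H$ over phases is comparable to $r^q+\ind_{\{i\ne j\}}$, so Lemma~\ref{lem:reduction} proves (b).
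\end{proof}

\begin{thm}[Power bounds]\label{thm:power}
Suppose Assumptions \ref{ass:reg}--\ref{ass:distinct} hold.
\begin{enumerate}
\item[(a)] If the modes are separated, $0<p<p_-$, and $p\ne1$, then $\eta_\star(\nu)\le C\nu^{\min\{p,1\}/2}$ for small $\nu>0$.
\item[(b)] If $p>p_+$, then $\eta_\star(\nu)\ge\kappa\nu^{p/2}$ for small $\nu>0$.
\end{enumerate}
The constants may depend on $p$.
\end{thm}

\begin{proof}
\emph{Step 1: upper bound.}
Lemma~\ref{lem:test} gives a smooth $\psi$ with $1\le\psi\le\bar\psi$ and $\cL_{-p}\psi\le-2\gamma\psi$, where $\bar\psi$ and $\gamma$ are positive constants. Let $\Theta$ be smooth, nondecreasing, equal to the identity on $[0,\bar\psi+1]$, and eventually constant. Put $U_i=(\rho/r)^p\psi_i(x,e)$ and $v_i=\Theta(U_i)$. Then $v_i$ is a constant greater than one near $x=y$, and $v_i\le B\omega_\rho$ with $B$ independent of $\rho$.

Where $v_i\le1$, we have $r\ge\rho$, and locally $v_k=U_k$ for every $k$. Take $\rho$ to be a large fixed multiple of $\sqrt\nu$. On this set, \eqref{eq:linear} gives
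\[
 (\cG v)_i+2n\nu\|D^2v_i\|\le\big(-2\gamma+Cr+C\nu/\rho^2\big)U_i\le-\gamma v_i+C\rho^{\min\{p,1\}}.
\]
For small $\nu$, \eqref{eq:equal} thus holds with $\gamma/8$ in place of $\gamma$ and with $\delta=C\rho^{\min\{p,1\}}$. Proposition~\ref{prop:extension} and Lemma~\ref{lem:encounter} prove (a).

\emph{Step 2: repeated attempts.}
For (b), put $\rho=\sqrt\nu$ and choose a smooth $\psi$ with $1\le\psi\le\bar\psi$ and $\cL_{-p}\psi\ge2\gamma\psi$, where $\gamma>0$. Let $U=r^{-p}\psi$. By \eqref{eq:sync}, there is $r_0<\operatorname{dist}(\Omega_1,\partial\Omega)$ such that $\cG^{\rm s}U\ge\gamma U$ for $r\le r_0$ and small $\nu$. Define $r_1$ by $r_1^{-p}=2\bar\psi r_0^{-p}$, and introduce an independent Poisson clock of rate $\gamma$.

An attempt starts with the independent phase, which lasts until $i=j$, $r\le r_1$, and $X\in\Omega_2$. The synchronous phase follows and succeeds when $r\le\rho$. It fails at an unmatched jump, at a ring of the clock, when $r=r_0$, or when $h(X)=-b$. After a success, the mirror phase runs until the copies meet. It fails at any mode jump, at a ring of the clock, when $r=2\rho$, or when $h(X)=-b/2$. Every failure starts a new attempt. Neither copy touches $\partial\Omega$ in the last two phases. By \eqref{eq:access} and the presence of the clock, the mean duration of an attempt is at most $C$.

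\emph{Step 3: the synchronous phase.}
Let $P_{\rm s}$ be the probability that this phase succeeds, and $P_{\rm b}$ the probability that it ends with $h(X)=-b$. Its mean duration is at most $1/\gamma$, and initially $g_1(X)\le e^{-b/\rho}$. Dynkin's formula and \eqref{eq:collar} give $P_{\rm b}\le(1+1/\gamma)e^{-b/\rho}$.

We may assume that initially $r>\rho$. Set $U$ to zero at an unmatched jump or a ring of the clock, and stop it at the end of the phase. It is then a bounded submartingale, so
\[
 2\bar\psi r_0^{-p}=r_1^{-p}\le\bar\psi r_0^{-p}+\bar\psi\rho^{-p}(P_{\rm s}+P_{\rm b}).
\]
Hence $P_{\rm s}\ge(\rho/r_0)^p-P_{\rm b}\ge\kappa\nu^{p/2}$ for small $\nu$.

\emph{Step 4: the mirror phase.}
Here the noise of the difference acts along $e$, and
\[
 \dd r=\langle e,f_i(\tilde X)-f_i(X)\rangle\dd t+2\sqrt{2\nu}\dd\beta_t
\]
for a scalar Brownian motion $\beta$, which we continue independently after the phase. Until the phase ends, $r_t/\rho\le1+Ct+2\sqrt2\beta_t$. Fix $t_0$ so small that $Ct_0\le1/2$ and that the drift moves $X$ by less than half the distance from $\Omega_1$ to $\{h=-b/2\}$ in time $t_0$. The probability of reaching that level by time $t_0$ then tends to zero with $\nu$.

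Generate the mode jumps by thinning Poisson clocks of rate $\bar\lambda$. With a positive probability independent of $\nu$, no clock rings before $t_0$, $\max_{t\le t_0}\beta_t\le1/8$, and $\beta_{t_0}\le-1$. On this event, $r$ cannot reach $2\rho$ and the phase cannot last until $t_0$. The mirror phase therefore succeeds with probability at least $\kappa$.

Each attempt thus ends in a meeting with conditional probability at least $\kappa\nu^{p/2}$. It follows that $\sup_\xi\E_\xi\tau\le C\nu^{-p/2}$, and \eqref{eq:meeting} proves (b).
\end{proof}

For separated modes in any dimension, Theorem~\ref{thm:power} determines the exponent of $\eta_\star$ whenever $p_-=p_+\le1$.

\section{Exact Exponent on an Interval}

\subsection{Matching the bounds}

\begin{lemma}[A single moment function]\label{lem:single}
Let $n=1$. If the modes are separated and each $f_i$ has exactly one zero $x_i$ in $\Omega$, then $\Lambda^+=\Lambda^-$.
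\end{lemma}

\begin{proof}
Fix $q$, and write $S_t=S^q_t$ and $\Lambda=\Lambda^+(q)$. Put $u_i=qf_i'-\sum_{k\ne i}\lambda_{ik}$ and
\[
 (\mathsf N_t\psi)_i(x)=e^{\int_0^tu_i(\varphi^i_s(x))\dd s}\,\psi_i(\varphi^i_t(x)),\qquad
 (\mathsf Q\psi)_i=\sum_{k\ne i}\lambda_{ik}\psi_k.
\]
Conditioning on the first jump gives
\begin{equation}
 S_t=\mathsf N_t+\int_0^t\mathsf N_s\mathsf QS_{t-s}\dd s.
 \label{eq:duhamel}
\end{equation}
Each flow converges uniformly to its zero, so $\|\mathsf N_t\|$ has exponential growth rate $u_*=\max_iu_i(x_i)$. Paths that switch to a maximizing mode and stay there show that $\Lambda^-(q)\ge u_*$. We may therefore assume that $\Lambda>u_*$.

Let $\mathsf R_t=\int_0^t\mathsf N_s\mathsf Q\mathsf N_{t-s}\dd s$. In its $(i,k)$ entry, substitute $y=\varphi^k_{t-s}(\varphi^i_s(x))$. For $t\le1$, the derivative
\[
 \partial_sy=\big[(\varphi^k_{t-s})'\,(f_i-f_k)\big](\varphi^i_s(x))
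\]
is bounded away from zero. The entry thus has a bounded kernel that is continuous between the endpoints $\varphi^k_t(x)$ and $\varphi^i_t(x)$ and zero outside. By dominated convergence, this kernel depends continuously on $(t,x)$ in $L^1(\dd y)$. The operators $\mathsf R_t$, $t\le1$, therefore map the unit ball of $C(\X)$ into one bounded equicontinuous set. Iterating \eqref{eq:duhamel} gives $S_1-\mathsf N_1=\mathsf R_1+\int_0^1\mathsf R_s\mathsf QS_{1-s}\dd s$, so this operator is compact. The essential spectral radius of $S_1$ is then at most $e^{u_*}$, while its spectral radius is $e^\Lambda$.

We use the following form of the Krein--Rutman theorem \cite{nussbaum}: if the spectral radius of a bounded positive operator on $C(\X)$ exceeds its essential spectral radius, then it is an eigenvalue with a nonnegative eigenfunction. Let $\psi^0$ be such an eigenfunction of $S_1$. Then $\psi=\int_0^1e^{-\Lambda t}S_t\psi^0\dd t$ is nonzero and satisfies $S_t\psi=e^{\Lambda t}\psi$ for all $t$. Letting $t\to\infty$ in \eqref{eq:duhamel} gives
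\begin{equation}
 \psi=\int_0^\infty e^{-\Lambda s}\mathsf N_s\mathsf Q\psi\dd s,
 \qquad e^{-\Lambda s}\|\mathsf N_s\|\le Ce^{-\kappa s}.
 \label{eq:resolvent}
\end{equation}

It remains to prove that $\psi>0$. The zeros $x_i$ are distinct; let $x_-$ and $x_+$ be the smallest and the largest. Suppose that $\psi=0$ on $[x_-,x_+]\times\M$, and put $\Phi(x)=\max\{\psi_k(y):k\in\M,\ x_-\le y\le x\}$. Orbits from $x\ge x_+$ stay in $[x_-,x]$. If $x_k\ne x_+$, then $f_k\le-\kappa$ to the right of $x_+$, so \eqref{eq:resolvent} gives $\psi_k(x)\le C\int_{x_+}^x\Phi$. For the remaining mode, $\mathsf Q\psi$ involves only the modes just treated, and \eqref{eq:resolvent} gives a bound of the same form. Gronwall's lemma yields $\Phi=0$. The same argument applies to the left of $x_-$, which contradicts $\psi\ne0$.

Thus $\psi$ is positive near some $(y,k)$ with $x_-<y<x_+$. From any state, one can follow the mode with zero $x_-$ until the position is below $y$, follow the mode with zero $x_+$ up to $y$, and switch to mode $k$. The rates are positive, so every neighborhood of $(y,k)$ has positive probability at some time. Hence $\psi=e^{-\Lambda t}S_t\psi>0$ everywhere. It follows that $S_t1$ is comparable to $e^{\Lambda t}$ uniformly on $\X$.
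\end{proof}

Under these hypotheses, write $\Lambda$ for the common function. It is convex by H\"older's inequality, and $\Lambda(0)=0$. If $\chi>0$, then $\Lambda(-p)$ is negative for small $p>0$ and positive for large $p$, so it has a unique positive zero $p_\star$. If $\chi\le0$, set $p_\star=0$. In both cases $p_-=p_+=p_\star$.

\begin{thm}[Small-noise exponent]\label{thm:interval}
Let $n=1$ and let Assumptions \ref{ass:reg} and \ref{ass:stable} hold. Suppose that the modes are separated and that each drift has exactly one zero in $\Omega$. Then
\[
 \lim_{\nu\downarrow0}\frac{\log\eta_\star(\nu)}{\log\nu}=\frac12\min\{p_\star,1\}.
\]
If $p_\star>1$, then $\kappa\sqrt\nu\le\eta_\star(\nu)\le C\sqrt\nu$ for small $\nu$.
\end{thm}

\begin{proof}
By \eqref{eq:doeblin}, two independent copies enter $\{i=j,\ r\le\sqrt\nu,\ X\in\Omega_2\}$ by time $T$ with probability at least $\kappa\sqrt\nu$, from any initial pair. Run the independent phase until this entrance and then the mirror phase from the proof of Theorem~\ref{thm:power}. An attempt has mean duration at most $C/\sqrt\nu$ and succeeds with probability at least $\kappa$. By \eqref{eq:meeting}, $\eta_\star(\nu)\ge\kappa\sqrt\nu$.

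Theorem~\ref{thm:power}(b) also gives $\eta_\star(\nu)\ge\kappa\nu^{p/2}$ for every $p>p_\star$. The matching upper bound is $\eta_\star\le2\bar\lambda$ if $p_\star=0$, and Theorem~\ref{thm:power}(a) with $p\uparrow p_\star$ otherwise. For the last assertion, take $1<p<p_\star$ in that theorem.
\end{proof}

\begin{corollary}[Price of the unit prefactor]\label{cor:price}
Suppose the hypotheses of Theorem~\ref{thm:interval} hold and $\chi>0$. For every $A>1$, there is $\eta>0$ such that, for all small $\nu\ge0$,
\[
 \|\mu P_t-\tilde\mu P_t\|_{\rm TV}\le Ae^{-\eta t}\|\mu-\tilde\mu\|_{\rm TV}\qquad\text{for all }\mu,\tilde\mu\text{ and }t\ge0.
\]
At $\nu=0$, however, no cost satisfies \eqref{eq:goal} with a positive rate. As $\nu\downarrow0$, the infimum of $\sup_\xi\E_\xi\tau$ over phased couplings is $\nu^{-\min\{p_\star,1\}/2+o(1)}$.
\end{corollary}

\begin{proof}
By \eqref{eq:doeblin}, the total variation contraction coefficient is at most $\min\{1,Ce^{-\kappa t}\}\le C^se^{-s\kappa t}$ for every $s\in(0,1]$. Choose $s$ with $C^s\le A$. The second statement is Theorem~\ref{thm:threshold}(a). The lower bound on meeting times follows from \eqref{eq:meeting} and Theorem~\ref{thm:interval}, and the couplings constructed above attain its exponent.
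\end{proof}

\subsection{Consistency checks and special cases}

The equal-mode inequalities of \cite{zhu} imply $\cL_1\psi\le-\eta\psi$ for the mode weights $\psi_i=v_i$. Hence $\Lambda^+(1)\le-\eta$, and under Assumption~\ref{ass:mix} Jensen's inequality gives $\chi\le-\eta$. Systems certified by that test therefore fall under Theorem~\ref{thm:threshold}(b).

On an interval, the obstruction requires state dependence. If the rates are constant, the law of the mode path does not depend on $x$. Each flow maps $\Omega$ into itself, so $\int_\Omega J_t\dd x\le\mathrm{Leb}(\Omega)$ for every mode path. Thus $\min S^1_t1\le1$, and Jensen's inequality gives $\Lambda^-(q)\le0$ for $0<q\le1$. Lemmas \ref{lem:test} and \ref{lem:expand} then force $\chi<0$.

\section{An Explicit Two-Mode Family}

Let $\Omega=[-1,1]$, label the modes by $\pm$, and fix $\ell\in\R$. Put
\[
 f_\pm(x)=\pm1+x-3x^3,\qquad
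 \lambda_{+-}(x)=\lambda_{-+}(-x)=\frac{\ell x}{1-e^{-2\ell x}}\,P(x),
\]
where $P(x)=7+15x-3x^2-18x^3$ and the fraction equals $1/2$ when $\ell x=0$. The rates are smooth. They are positive because, for $0\le x\le1$,
\[
 P(x)\ge7-6x,\qquad
 P(-x)=18\big(x-\tfrac35\big)^2\big(x+\tfrac{31}{30}\big)+\tfrac{21}{25}x+\tfrac{38}{125}.
\]
Both drifts point inward, and $f_+-f_-=2$. The local extreme values of $x-3x^3$ are $\pm2/9$, so each drift has exactly one zero, which is simple. Each mode is thus globally stable on its own, and Theorem~\ref{thm:interval} applies.

Put $\theta_\pm(x)=3x^2\pm x$. Direct expansion gives $f_+\theta_+'-f_+'=xP(x)$. Hence
\[
 e^{-\ell\theta_+}\big(\cL_{-\ell}\,e^{\ell\theta}\big)_+=\ell xP(x)+\lambda_{+-}(x)\big(e^{-2\ell x}-1\big)=0.
\]
The other component vanishes by symmetry, so $\Lambda(-\ell)=0$.

If $\ell>0$, this identity excludes $p_+=0$, so $\chi>0$ and $p_\star=\ell$. If $\ell=0$, the same expansion gives $\cL_0\theta=a$, so $\chi=0$. If $\ell<0$, then $\chi<0$: otherwise Lemmas \ref{lem:test} and \ref{lem:expand} and convexity would give $\Lambda(q)>0$ for every $q>0$. Table~\ref{tab:family} lists the resulting rates. For every $\ell$, \eqref{eq:doeblin} keeps the total variation mixing time bounded as $\nu\downarrow0$.

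\begin{table}[ht]
\centering
\caption{Best constant-one rate over all costs in the two-mode family}
\label{tab:family}
\smallskip
\begin{tabular}{cccc}
\hline
Parameter & $\chi$ & $\eta_\star(0)$ & $\eta_\star(\nu)$ as $\nu\downarrow0$\\
\hline
$\ell<0$ & negative & positive & of order $1$\\
$\ell=0$ & zero & $0$ & tends to zero, and equals $\nu^{o(1)}$\\
$0<\ell\le1$ & positive & $0$ & $\nu^{\ell/2+o(1)}$\\
$\ell>1$ & positive & $0$ & of order $\sqrt\nu$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under Assumptions \ref{ass:reg}--\ref{ass:mix}, a constant-one rate survives the small-noise limit exactly when the Lyapunov exponent along the mode path is negative. Otherwise no choice of cost repairs the certificate, even if the process mixes in bounded time. On an interval with separated drifts that have one zero each, the optimal rate has exponent $\min\{p_\star,1\}/2$ in the diffusivity.

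In higher dimensions, our bounds do not determine the exponent when $p_-<p_+$ or $p_+>1$. We have also not determined the subpolynomial decay at $\chi=0$. Outward-pointing drifts and equilibria shared by several modes, both of which occur in the examples of \cite{zhu}, lie outside our assumptions. They give two copies further ways to approach each other and would require a different barrier.

\end{document}
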